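# On the Price of Memorization in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must a diffusion model be before it can memorize its training set? For one family of Gaussian mixture denoisers, Buchanan, Pai, Ma and De Bortoli predicted a critical size linear in the number of samples. We prove an exact linear law that holds across architectures and data distributions. Take any denoiser with $P$ real parameters that is built from standard operations (formally, definable in an o-minimal structure), with no restriction on depth, weights or training algorithm. Train it on $N$ samples from any distribution of intrinsic dimension $k$. As the noise level tends to zero, its noise-prediction training loss is at least $k-P/N$. More precisely, one parameter removes at most one dimension of loss, and it cannot be divided among samples. For low-rank Gaussian mixtures, every allocation of this budget is attained. When data are replicated, a model that attains the limit must memorize the most frequent samples. For deep ReLU networks with bounded weights, we prove the law up to an arbitrarily small error at an explicit noise level, which stays constant as dimension and width grow proportionally. The law does not follow from counting degrees of freedom, since a single learned frequency violates it.

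## 1 Introduction

Diffusion models sometimes reproduce their training data (Carlini et al., 2023), and they do so more readily when the model is large relative to the dataset (Yoon et al., 2023; Gu et al., 2023). Buchanan et al. (2025) proposed to explain this dependence through the training loss. In a "laboratory" of Gaussian mixture data and denoisers, they compare the population denoiser with a *partially memorizing* denoiser that stores $M$ of the $N$ samples. The two losses cross at a value of $M$ proportional to $N$, and their experiments show the same scaling.

That comparison involves two hand-picked denoisers. A trained network has many other options. It can store every sample coarsely, pack several numbers into one weight, or store only the fine detail that its noisy input lacks. Deep networks exploit such options in classification, where about $\sqrt N$ parameters can fit $N$ labels (Vardi et al., 2022). It is therefore unclear whether the linear law belongs to the denoising objective or only to the mixture parameterization. Buchanan et al. also leave open the effects of intrinsic dimension and of replicated data.

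**Our contributions.** We determine the smallest training loss that $P$ parameters can reach at small noise. At any sample, each unit by which the loss falls below the intrinsic dimension costs one parameter (Theorem 1). This holds for arbitrary data and for a class of architectures that includes U-Nets, transformers and mixture denoisers. The same budget limits how many training points a sampler can copy (Corollary 3). For deep ReLU networks we give a nonasymptotic version (Theorem 4), which is sharp at a fixed noise level in high dimension (Proposition 5). For the low-rank mixtures of the laboratory, we find every attainable pattern of limiting losses up to rounding, and the exact size at which the training loss reaches zero (Theorem 6). Finally, we identify the samples that a model at the limit must memorize when data are replicated (Theorem 7).

The proofs appear in the appendices, and Table 1 collects the notation.

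## 2 A Laboratory for Arbitrary Architectures

**Diffusion models.** Dividing a noisy sample $\alpha_tx+\sigma_tZ$ by $\alpha_t$ puts it in the form $x+\sigma Z$, where $Z\sim\mathcal N(0,I_d)$ and $\sigma^{-2}$ is the signal-to-noise ratio. For a denoiser $f:\mathbb R^d\to\mathbb R^d$ and a dataset $S=(x^1,\dots,x^N)$, the noise-prediction losses are
$$
\ell_\sigma(f,x)=\sigma^{-2}\,\mathbb E\|f(x+\sigma Z)-x\|^2,\qquad \mathcal L_{N,\sigma}(f)=\frac1N\sum_{i=1}^N\ell_\sigma(f,x^i).
$$
This loss is measured in dimensions. Orthogonal projection onto an $m$-dimensional flat (affine subspace) through $x$ has loss $m$. The identity has loss $d$, and the constant map to $x$ has loss $0$.

**Data and model assumptions.** The data distribution is arbitrary. The intrinsic dimension of a Borel probability measure $\mu$ at $x$ is
$$
\dim_\mu(x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}.
$$
It equals $k$ almost everywhere for a density on a $k$-dimensional manifold, and for a mixture of rank-$k$ Gaussians.

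We fix an o-minimal expansion of the real field, and *definable* always refers to this structure. One may take the Pfaffian closure of the real field (Speissegger, 1999). Every finite program made of arithmetic, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$ is then definable. This covers ReLU, GELU, SiLU, softmax attention, normalization and routing.

**Definition 1 (Tame architecture).** A *tame architecture with $P$ parameters* is a definable map $F(\theta,e,y)\in\mathbb R^d$, where $\theta\in\{1,\dots,J\}\times\mathbb R^P$, $e\in\mathbb R^q$ and $y\in\mathbb R^d$. Its denoiser at noise level $\sigma$ is $f_{\theta,\sigma}=F(\theta,e(\sigma),\cdot)$. The function $e(\sigma)$ is arbitrary but does not depend on the training set.

The first component of $\theta$ allows finitely many trained discrete choices. The vector $e$ holds everything frozen, such as pretrained weights, noise schedules and sinusoidal time embeddings. Neither is counted in $P$.

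**Memorization and generalization.** On a smooth $k$-dimensional manifold, the population loss of the best denoiser tends to $k$ as $\sigma\to0$ (see Wu and Verdú, 2011; Yeats et al., 2025). We therefore read $k-\ell_\sigma(f,x^i)$ as the number of dimensions of $x^i$ that have been memorized. This matches the geometric view of Ross et al. (2024) and Achilli et al. (2024). For generated outputs we use the following notion.

**Definition 2 (Copying).** A sampler with output $\hat x$ *$(r,\delta)$-copies* $x^i$ if $\mathbb P(\|\hat x-x^i\|\le r)\ge\delta$, the probability being over the sampler's randomness.

Our question is the following.

> *Over all tame architectures with $P$ parameters, and all ways of training them, how much of a training set can be memorized?*

| Notation | Interpretation |
|---|---|
| $N$ | Number of samples |
| $d$, $k$ | Ambient and intrinsic dimension |
| $K$ | Number of mixture components |
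| $P$ | Number of trained real parameters |
| $M$ | Number of fully memorized samples |
| $\ell_\sigma(f,x)$ | Noise-prediction loss at $x$ |

*Table 1: Notation.*

## 3 Training Losses and the Dimension Budget

Our main result holds simultaneously for all parameter values. It therefore applies to every training algorithm, even one that trains a separate model at each noise level.

**Theorem 1 (Dimension budget).** *Fix a tame architecture with $P$ parameters and $\varepsilon\in(0,1)$. Let $S$ have any law $\mu$ on $\mathbb R^{Nd}$, and write $\ell_i=\ell_\sigma(f_{\theta,\sigma},x^i)$. With probability tending to one as $\sigma\to0$, every $\theta$ satisfies*
$$
P+\sum_{i=1}^N\lfloor \ell_i+\varepsilon\rfloor\ \ge\ \dim_\mu(S).\tag{1}
$$
*If the samples are independent with laws $\pi_i$, and $k_i=\dim_{\pi_i}(x^i)$, then with probability tending to one every $\theta$ satisfies*
$$
\sum_{i=1}^N\big(k_i-\lfloor \ell_i+\varepsilon\rfloor\big)_+\ \le\ P.\tag{2}
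$$

For i.i.d. data of integer dimension $k\ge1$, inequality (2) has three consequences.

1. The training loss is at least $k-P/N-\varepsilon$.
2. At most $P/k$ samples have loss below $1-\varepsilon$.
3. At most $P$ samples have loss below $k-\varepsilon$. Even a slight improvement on a sample costs a whole parameter.

The first bound is informative up to $P=Nk$. Uniform convergence bounds based on pseudo-dimension already become vacuous when $P$ is of order $N$.

**Why is this more than parameter counting?** The input already reveals $x^i$ to accuracy $\sigma$. To lower the loss, the parameters need not determine any coordinate of $x^i$, and a few bits about its fine position are enough. Without tameness, a single parameter can supply these bits for the entire dataset.

**Proposition 2.** *Let $f_\omega(y)=y-\sin(\omega y)/\omega$, applied coordinatewise. For every dataset, $\inf_{\omega>0}\mathcal L_{N,\sigma}(f_\omega)\to0$ as $\sigma\to0$.*

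The proof of Theorem 1 considers the datasets that are assigned the same trained parameter. These sets have codimension at most $P$. For the sine denoiser they can have arbitrarily many closely spaced components. For a tame architecture, we show that one of them contains a nearly flat disc much larger than the noise. One denoiser must then serve every dataset in this disc, and it pays the minimax risk of a Gaussian location problem.

**Samplers.** Call a sampler *tame* if its output $\hat x(\theta,e,\omega)$ is definable, where $\omega$ is a finite-dimensional seed with a fixed law. This includes DDIM and DDPM applied to a tame architecture, with any fixed number of steps and any schedule.

**Corollary 3.** *Fix a tame sampler with $P$ parameters and $\delta>0$, and let the samples be independent. With probability tending to one as $r\to0$, for every $\theta$, the samples that are $(r,\delta)$-copied satisfy $\sum k_i\le P$. The frozen input $e$ may depend on $r$.*

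**How small must the noise be?** The rate in Theorem 1 depends on the architecture. For ReLU networks, a different argument gives an explicit noise level. Write a network with $L\ge1$ hidden layers as
$$
\zeta=Uy+W\phi(\zeta)+b,\qquad \phi(t)=\max(t,0).\tag{3}
$$
Here $\zeta$ consists of $L$ blocks of preactivations followed by the output block $f(y)$, and $W$ is strictly block lower triangular. All skip connections are allowed.

Let $h\ge1$ and $\Lambda\ge2$. A *$(P,L,h,\Lambda)$-class* is a set of such networks on a fixed layout with at most $hd$ hidden neurons. The triples $(U,W,b)$ lie in a fixed affine space of dimension $P$, and
$$
\|U\|_{\rm op}\le\Lambda,\qquad \|W\|_{\rm op}\le\Lambda,\qquad \|b-b^0\|\le\Lambda\sqrt d
$$
for a fixed vector $b^0$ with nonpositive entries. Dense, sparse, convolutional and partly frozen networks all fit this description.

We assume that for some $\kappa\ge1$ and $k\le d$, the data distribution $\pi$ satisfies
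$$
\mathbb E\,e^{\|x\|^2/\kappa^2}\le e^d,\qquad \pi\big\{\operatorname{dist}(x,A)\le r\sqrt d\big\}\le\kappa^dr^{\,k-\dim A}\tag{4}
$$
for all $r\in(0,1]$ and all flats $A$ with $\dim A<k$. A Gaussian mixture satisfies (4) with $\kappa=O(1)$ if its means have norm $O(\sqrt d)$ and each covariance has bounded norm and $k$ eigenvalues at least $1$ (Appendix C).

**Theorem 4 (Dimension-free budget).** *There is an absolute constant $C$ with the following property. Let the samples be i.i.d. from a law satisfying (4), let $\varepsilon\in(0,1/2)$, and suppose that*
$$
\sigma\le(\kappa h\Lambda/\varepsilon)^{-CL/\varepsilon}.
$$
*With probability at least $1-2e^{-Nd}$, every network $f$ in a given $(P,L,h,\Lambda)$-class satisfies*
$$
\sum_{i=1}^N\big(k-\ell_\sigma(f,x^i)\big)_+\le(1+\varepsilon)P+\varepsilon Nd.
$$

For fixed depth, weight norms and ratio of width to dimension, the admissible noise level is a constant. If widths and weights are polynomial in $d$, it is polynomially small.

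## 4 Sharpness and Trained Models

We now show that these bounds are attained in both settings of Buchanan et al., isotropic and low-rank. We then determine how a model at the limit spends its parameters.

### 4.1 Isotropic Gaussian Data at a Fixed Noise Level

**Proposition 5.** *Let $\pi=\mathcal N(0,I_d)$ and $1\le M\le N\le\alpha d$. For $\varepsilon\in(0,1/2)$ there are $h,\Lambda$ depending only on $(\alpha,\varepsilon)$, and a $(P,3,h,\Lambda)$-class with $Md\le P\le(1+\varepsilon)Md$, with the following property. With probability tending to one as $d\to\infty$, the class contains a network satisfying*
$$
\mathcal L_{N,\sigma}(f)\le(1-M/N+\varepsilon)\,d\qquad\text{for all }\sigma\in(0,1].
$$

By Theorem 4, the minimum training loss in this class is $d\,(1-P/(Nd)+O(\varepsilon))$ at all noise levels below a constant independent of $d$. No class with the same $(P,L,h,\Lambda)$ does better by more than $O(\varepsilon d)$.

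### 4.2 Low-Rank Gaussian Mixtures

Let $\pi$ be a mixture of $K$ Gaussians of rank $k\ge1$, supported on flats $A_1,\dots,A_K$. The image model of Buchanan et al. has this form. We write $o_{\mathbb P}(1)$ for a term that tends to zero in probability.

**Theorem 6 (Attainment).**

*(a) Suppose the flats are known. For every $P$ there is a tame architecture with $P$ parameters for which the following holds almost surely. For all $j_1,\dots,j_N\in\{0,\dots,k\}$ with $\sum j_i\le P$, some $\theta$ independent of $\sigma$ satisfies, as $\sigma\to0$,*
$$
\ell_\sigma(f_{\theta,\sigma},x^i)\to k-j_i\ \text{ for all } i,\qquad \ell_\sigma(f_{\theta,\sigma},x)\to k\ \text{ for }\pi\text{-almost every }x.
$$

*(b) Suppose the flats must be learned. Specifically, let them be graphs of affine maps $\mathbb R^k\to\mathbb R^{d-k}$ whose $P_0=K(k+1)(d-k)$ coefficients are drawn from a density. Fix component labels that give each component at least $k+1$ samples. For $P\ge P_0$, every tame architecture with $P$ parameters satisfies*
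$$
\inf_\theta\mathcal L_{N,\sigma}(f_{\theta,\sigma})\ \ge\ \Big(k-\frac{P-P_0}{N}\Big)_+-o_{\mathbb P}(1),
$$
*and some tame architecture attains this limit.*

The least size at which the training loss can vanish is thus exactly
$$
P_\star=Nk+K(k+1)(d-k).
$$
The critical size is linear in $N$. Its slope is the intrinsic dimension, and its intercept is the cost of describing the support of the population.

For full-rank data, $P_\star=Nd$. This agrees with the crossover point of Buchanan et al., which tends to $M=N$ at high signal-to-noise ratio. For $0<M<N$, however, neither of their two surrogates is optimal. An optimal denoiser memorizes $M$ samples and generalizes on the others, so the loss decreases linearly from the first spare parameter.

### 4.3 Replicated Data

Let $x^1,\dots,x^N$ be i.i.d. from any $\pi$ with $\dim_\pi=k>0$ almost everywhere. Let $x^i$ appear $n_i$ times in training, with $n_1\ge\dots\ge n_N\ge1$. Use the noise levels $s_t=2^{-t/2}$ and the objective
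$$
\mathcal J_T(\theta)=\sum_in_i\bar\ell_i,\qquad \bar\ell_i=\frac1T\sum_{t=0}^{T-1}\ell_{s_t}(f_{\theta,s_t},x^i).
$$
Up to constants, this is the variational bound (Ho et al., 2020) for the ancestral sampler
$$
Y_0\sim\mathcal N(0,I),\qquad Y_{t+1}=\tfrac12\big(Y_t+f_{\theta,s_t}(Y_t)\big)+\tfrac12s_tZ_t.\tag{5}
$$

**Theorem 7 (Which samples are memorized).** *Fix a tame architecture with $P$ parameters, $1\le M<N$ and $\tau\in[n_{M+1},n_M]$. Put $\mathcal J_\star=k\sum_{i>M}n_i$. As $T\to\infty$, uniformly over $\theta$ of finite loss,*
$$
\sum_{i\le M}(n_i-\tau)\bar\ell_i+\sum_{i>M}\min(\tau-n_i,n_i)\,|\bar\ell_i-k|\ \le\ \mathcal J_T(\theta)-\mathcal J_\star+\tau(P-Mk)+o_{\mathbb P}(1).\tag{6}
$$
*Suppose that $P=Mk$ and $n_M>n_{M+1}$. Then $\inf_\theta\mathcal J_T\ge\mathcal J_\star-o_{\mathbb P}(1)$. Every trained model with $\mathcal J_T\le\mathcal J_\star+o_{\mathbb P}(1)$ satisfies, in probability,*
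$$
\bar\ell_i\to0\quad(i\le M),\qquad\bar\ell_i\to k\quad(i>M).
$$
*For each $i\le M$, its sampler (5) lands within $\sqrt{2d}\,s_T$ of $x^i$ with probability at least $s_T^{\,o_{\mathbb P}(1)}$.*

For comparison, $\pi$ gives the same ball mass at most $s_T^{\,k-o(1)}$. For low-rank mixtures, Theorem 6(a) shows that $\mathcal J_\star$ is attained. Any model of the same size that matches this loss memorizes the same samples, whatever its architecture. Inequality (6) also covers models that waste parameters or are imperfectly optimized.

## 5 Related Works

The closest work is Buchanan et al. (2025), from which we take the question and the partially memorizing denoiser. Exact learning curves are known for linear, random-feature and lazily trained denoisers (George et al., 2025; Bonnaire et al., 2025; Farghly et al., 2026; Latourelle-Vigeant et al., 2026). These results are not restricted to small noise, but they concern models that are linear in their trained parameters. Theorem 4 allows every layer to be trained. Ye et al. (2025) construct ReLU networks that approximate the empirical score, which gives upper bounds on the size needed to memorize. Pai et al. (2026) fit empirical scaling laws for the critical dataset size. We know of no earlier lower bound on the denoising training loss with a sharp dependence on the number of real parameters for general architectures.

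The relation between small-noise denoising error and dimension goes back to Wu and Verdú (2011). Yeats et al. (2025) bound the *population* denoising loss below by the intrinsic dimension. This corresponds to $P=0$ in Theorem 1. Ross et al. (2024) and Achilli et al. (2024) observe that memorization lowers local dimension, and (2) bounds the total reduction as measured by the loss.

Dimension counting is a standard tool for exact interpolation (see Sontag, 1997; Yang and Yang, 2026), and Corollary 3 is of that type. Theorem 1 is closer to the principle that superefficiency occurs only on small sets (Le Cam, 1953; Barron and Hengartner, 1998). The final covering step in Theorem 4 follows the pattern of Rissanen (1986). The use of VC theory to approximate integrals by definable functions comes from Karpinski and Macintyre (1997). Estimates like Lemma A.1 are standard in tame geometry (Yomdin and Comte, 2004). Proposition 2 adapts the classical example of a one-parameter class with infinite VC dimension.

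## 6 Conclusion

At small noise, memorizing one dimension of one sample costs one parameter, and no tame architecture pays less. The linear scaling found in the Gaussian mixture laboratory is therefore a limit of the denoising problem itself. Intrinsic dimension sets the price of a sample, and replication decides which samples an optimal model stores.

The results have three limitations. First, they concern small noise. The threshold in Theorem 4 is exponentially small in the depth, and we claim no sharp constant above it. Second, they describe what training can achieve, and gradient descent on a given network may use its parameters less efficiently. Third, Corollary 3 bounds the number of distinct samples copied, but not how often a sampler repeats them.

## Organization of the Appendix

Appendix A states the facts we need from tame geometry and derives two lemmas. Appendix B proves Theorem 1 and Corollary 3. Appendix C proves Theorem 4 and does not use the preceding appendices. Appendix D contains the constructions for Propositions 2 and 5 and Theorem 6. Appendix E proves Theorem 7.

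## A Tame Geometry

A *definable family* is the collection of fibers of one definable set. Sets described by first-order formulas in definable objects are definable, so closures, derivatives and kernels vary definably in families. We use the following results. For the first three, see van den Dries (1998).

- **(O1) Choice.** If $A\subset\mathbb R^a\times\mathbb R^b$ is definable, some definable map on the projection of $A$ to $\mathbb R^a$ has its graph in $A$.
- **(O2) Uniform finiteness.** The members of a definable family have a bounded number of connected components.
- **(O3) Cell decomposition.** A definable set is a finite union of $C^1$ cells. Its Hausdorff dimension is the largest $m$ for which some coordinate projection to $\mathbb R^m$ has interior. Definable maps do not increase dimension. A definable map on a cube is $C^1$ near almost every point.
- **(O4) Finite VC dimension** (Laskowski, 1992). A definable family is a VC class. Hence, for any probability measure and any $\delta>0$, the empirical measure of some finite list of points agrees with it to within $\delta$ on every member.
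- **(O5) Hausdorff limits** (Lion and Speissegger, 2004). A Hausdorff limit of uniformly bounded compact members of a definable family is definable.

Cubes are closed and axis-parallel throughout.

**Lemma A.1.** *For a definable family of subsets of $[0,1]^n$, there is $C$ such that every member $A$ of positive volume contains a cube of side $\operatorname{vol}(A)/C$.*

*Proof.* For $c>0$, put $A_0=A$ and $A_j=\{u:u+[0,c]\mathbf e_j\subset A_{j-1}\}$, where $\mathbf e_j$ is the $j$th basis vector. These sets form definable families indexed by $A$ and $c$. By (O2), each meets every axis-parallel line in at most $C_0$ intervals. Passing from $A_{j-1}$ to $A_j$ shortens each interval in direction $\mathbf e_j$ by at most $c$. By Fubini, $\operatorname{vol}(A_n)\ge\operatorname{vol}(A)-nC_0c$. For $c=\operatorname{vol}(A)/(2nC_0)$ there is therefore a point $u\in A_n$, and $u+[0,c]^n\subset A$. ∎

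**Lemma A.2.** *Let $G_1,G_2,\dots\subset\mathbb R^n$ belong to one definable family, let $r_s\to0$ be positive, and let $D\ge0$ be an integer. Suppose that no coordinate projection of $G_s$ to $\mathbb R^{D+1}$ contains a cube of side $r_s$. Then every Borel probability measure $\mu$ satisfies*
$$
\mu\{S:\operatorname{dist}(S,G_s)\le r_s,\ \dim_\mu(S)>D\}\to0.
$$

*Proof.* Let $\nu$ be the restriction of $\mu$ to $\{\dim_\mu>D\}$. A Borel set of positive $\nu$-measure has a subset of positive measure on which $\mu(B(S,r))\le r^{D'}$ for all $r\le r_0$, for some $D'>D$ and $r_0>0$. By the mass distribution principle, its Hausdorff dimension exceeds $D$. Thus $\nu$ vanishes on Borel sets of dimension at most $D$. In particular $\dim_\mu\le n$ almost everywhere, and we may assume $D<n$.

By tightness, we may intersect the $G_s$ with a fixed large ball. It suffices to prove the claim along a further subsequence of any subsequence. We may thus assume that the $G_s$ are nonempty and that their closures converge to a compact set $G$, at Hausdorff distance less than $\delta_s\to0$. By (O5), $G$ is definable.

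Suppose $\dim G>D$. Then some coordinate projection $pG\subset\mathbb R^{D+1}$ contains a cube $Q$. Every point of $Q$ is within $\delta_s$ of $pG_s$, so $Q\setminus pG_s$ contains no cube of side $3\delta_s$. By assumption, $Q\cap pG_s$ contains no cube of side $r_s$. Lemma A.1 shows that both volumes tend to zero, which is impossible.

Hence $\dim G\le D$ and $\nu(G)=0$. The $\nu$-measure of the $(r_s+\delta_s)$-neighborhood of the compact set $G$ therefore tends to zero. ∎

## B Proof of the Dimension Budget

### B.1 A Gaussian Location Bound

For a measurable $g:\mathbb R^d\to\mathbb R^d$ and $\beta>0$, define the truncated risk
$$
\mathcal R_\beta(g,a)=\mathbb E\min\big(\|g(a+Z)-a\|^2,\beta\big).
$$

**Lemma B.1.** *Given $d$ and $\varepsilon>0$, there are $\beta,R,\eta>0$ with the following property. Let $E\subset\mathbb R^d$ be a subspace of dimension $m\ge1$, and let $a_0\in\mathbb R^d$. Suppose that $A\subset\mathbb R^d$ contains a point within $\eta$ of $a_0+w$ for every $w\in E$ with $\|w\|\le R$. Then for every $g$, some $a\in A$ has $\mathcal R_\beta(g,a)>m-\varepsilon/2$.*

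*Proof.* Choose $v$ and $\beta$ so large that, for every $m\le d$,
$$
\mathbb E\min\big(\tfrac v{1+v}\chi_m^2,\beta\big)>m-\varepsilon/6.
$$
Put the prior $a=a_0+w$ with $w\sim\mathcal N(0,vI_E)$. The posterior is Gaussian on $a_0+E$ with covariance $\frac v{1+v}I_E$. Projecting $g$ onto $a_0+E$ can only reduce the loss, and by Anderson's inequality the posterior mean is optimal. So the prior average of $\mathcal R_\beta(g,\cdot)$ exceeds $m-\varepsilon/6$.

Choose $R$ with $\beta\,\mathbb P(v\chi_d^2>R^2)<\varepsilon/6$. Then some $w$ with $\|w\|\le R$ has $\mathcal R_\beta(g,a_0+w)>m-\varepsilon/3$.

Moving $a$ by a distance $t$ changes the law of $a+Z$ by at most $t$ in total variation. For a fixed observation, it changes the truncated loss by at most $2\sqrt\beta\,t$. Hence $\eta=\varepsilon/(6\beta+12\sqrt\beta)$ suffices. ∎

### B.2 A Definable Substitute for the Loss

Fix $\varepsilon$ and the constants of Lemma B.1. Consider the functions
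$$
z\mapsto\min\big(\sigma^{-2}\|F(\theta,e,x+\sigma z)-x\|^2,\ \beta\big),
$$
and let $\ell^\beta(\theta,e,\sigma,x)$ be their Gaussian expectation. Their superlevel sets form a definable family. Apply (O4) with accuracy $\varepsilon/(4\beta)$ and integrate over the level. This gives a fixed finite list of noise vectors whose empirical average $\tilde\ell(\theta,e,\sigma,x)$ is definable and satisfies $|\tilde\ell-\ell^\beta|\le\varepsilon/4$ everywhere.

Fix integers $a_1,\dots,a_N\ge0$ with $D:=P+\sum a_i<Nd$. Define
$$
G_{e,\sigma}=\big\{S:\ \text{some }\theta\text{ has }\tilde\ell(\theta,e,\sigma,x^i)\le a_i+1-\tfrac34\varepsilon\text{ for all }i\big\}.
$$
This is a definable family. We call such a $\theta$ a *witness* for $S$. Since truncation lowers the loss,
$$
\ell_i<a_i+1-\varepsilon\ \ \forall i\quad\Longrightarrow\quad\theta\text{ is a witness}\quad\Longrightarrow\quad\ell^\beta(\theta,e,\sigma,x^i)\le a_i+1-\tfrac\varepsilon2\ \ \forall i.\tag{7}
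$$

### B.3 Datasets with Small Loss Form a Thin Set

**Proposition B.2.** *There is $C$, independent of $e$ and $\sigma$, such that no coordinate projection of $G_{e,\sigma}$ to $\mathbb R^{D+1}$ contains a cube of side $C\sigma$.*

*Proof.* Fix one of the finitely many projections $p$, and suppose that $pG_{e,\sigma}$ contains a cube $Q$ of side $\rho$.

*Choosing witnesses.* By (O1), we can assign to each $u\in pG_{e,\sigma}$ a dataset $S(u)$ with $pS(u)=u$ and a witness $\theta(u)$, definably in $(e,\sigma,u)$. By (O3), these maps are $C^1$ in $u$ near almost every point of $Q$. At such a point the discrete component of $\theta$ is locally constant, so the Jacobian $\theta'(u)$ has rank at most $P$. Put
$$
V(u)=S'(u)\ker\theta'(u)\subset\mathbb R^{Nd}.
$$
Since $pS'(u)$ is the identity, $S'(u)$ is injective. Therefore
$$
\dim V(u)=\dim\ker\theta'(u)\ge D+1-P=1+\sum_ia_i.
$$

*Finding a region where $V$ is nearly constant.* Every subspace $V\subset\mathbb R^{Nd}$ can be written as $\{Hv:v\in\mathbb R^I\}$, where $I$ is a set of $\dim V$ coordinates, the rows of $H$ indexed by $I$ form the identity, and all entries of $H$ lie in $[-1,1]$. To see this, choose a maximal minor of largest modulus in a basis matrix and apply Cramer's rule. Let $I(u)$ be the first admissible set for $V(u)$ in a fixed order, and let $H(u)$ be the corresponding matrix.

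Partition the possible matrices into finitely many boxes of diameter at most $\eta/R$ in operator norm. Color $u$ by $I(u)$ and by the box containing $H(u)$. The number of colors is independent of $(e,\sigma,Q)$. After rescaling $Q$ to the unit cube, each color class varies in a definable family indexed by $(e,\sigma,Q)$. Apply Lemma A.1 to a class of largest volume. We obtain a cube $Q'\subset Q$ of one color and of side $c\rho$, where $c>0$ is independent of $(e,\sigma,Q)$.

On $Q'$, the set $I=I(u)$ is fixed. Hence $\theta'$ has constant rank, and $H$ is continuous. Let $u_0$ be the center of $Q'$, and put $H_0=H(u_0)$.

*Moving the dataset while keeping the parameters fixed.* Suppose that $c\rho>2NdR\sigma$. For $v\in\mathbb R^I$ with $\|v\|\le R$, solve
$$
\dot u=\sigma\,pH(u)v,\qquad u(0)=u_0.
$$
The vector field is continuous and has norm at most $NdR\sigma$. By Peano's theorem, a solution exists on $[0,1]$ and stays in $Q'$.

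By definition, $H(u)v=S'(u)w$ for some $w\in\ker\theta'(u)$. Applying $p$ gives $w=pH(u)v$. Along the solution we therefore have
$$
\frac{\rm d}{{\rm d}t}\theta(u)=0,\qquad\frac{\rm d}{{\rm d}t}S(u)=\sigma H(u)v.
$$
Thus $\theta_0=\theta(u_0)$ is a witness for the dataset $S_v=S(u(1))$, and
$$
\|S_v-S(u_0)-\sigma H_0v\|\le\sigma\eta.\tag{8}
$$

*Applying the location bound.* Since $|I|>\sum a_i$, some sample $i$ has at least $a_i+1$ of its coordinates in $I$. Let $I'$ be a set of exactly $a_i+1$ such coordinates. For $v$ supported on $I'$, let $Bv\in\mathbb R^d$ be the $i$th block of $H_0v$. This block contains the nonzero entries of $v$, so $\|Bv\|\ge\|v\|$. The range $E$ of $B$ thus has dimension $a_i+1$, and its ball of radius $R$ lies in $\{Bv:\|v\|\le R\}$.

Let $A$ consist of the $i$th samples of the datasets $S_v$, divided by $\sigma$. By (8), Lemma B.1 applies to $A$ and $g(y)=F(\theta_0,e,\sigma y)/\sigma$. At the $i$th sample of some $S_v$, it gives $\ell^\beta>a_i+1-\varepsilon/2$. This contradicts (7). Hence $\rho\le2NdR\sigma/c$. ∎

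### B.4 Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1.* Suppose (1) fails for some $\theta$. Set $a_i=\lfloor\ell_i+\varepsilon\rfloor$ and $D=P+\sum a_i$. Then $D<\dim_\mu(S)$, and $\dim_\mu(S)\le Nd$ almost surely, so only finitely many vectors $a$ can occur. By (7), $S$ lies in the corresponding set $G_{e(\sigma),\sigma}$. For each $a$, Proposition B.2 and Lemma A.2 give
$$
\mu\{S\in G_{e(\sigma),\sigma},\ \dim_\mu(S)>D\}\to0
$$
along every sequence $\sigma\to0$. This proves (1).

Now let the samples be independent. A ball is contained in the product of its projections, so the law of $(x^i)_{i\in I}$ has intrinsic dimension at least $\sum_{i\in I}k_i$. Apply (1) to all nonempty subsets $I$ simultaneously. For a given $\theta$, the choice $I=\{i:k_i>\lfloor\ell_i+\varepsilon\rfloor\}$ yields (2). ∎

*Proof of Corollary 3.* The sets $\{\omega:\|\hat x(\theta,e,\omega)-x\|\le r\}$ form a definable family. By (O4), there is a finite list of seeds that meets every such set of probability at least $\delta$. Suppose the samples indexed by $I$ are copied. Then $(x^i)_{i\in I}$ lies within $\sqrt N\,r$ of the image of
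$$
\theta\mapsto\big(\hat x(\theta,e,\omega_i)\big)_{i\in I}
$$
for one of finitely many choices of seeds $\omega_i$ from the list. These images form a definable family indexed by $e$ and have dimension at most $P$. Their projections to $\mathbb R^{P+1}$ therefore contain no cube. By Lemma A.2 with $D=P$, the probability that this occurs with $\sum_{i\in I}k_i>P$ tends to zero. ∎

## C Deep ReLU Networks at a Fixed Noise Level

We first check (4) for the mixtures described in Section 3. The exponential moment bound is the usual Gaussian computation. Each component is the sum of a standard Gaussian on a $k$-dimensional subspace and an independent vector. That subspace contains $m=k-\dim A$ orthonormal directions normal to $A$. For $g\sim\mathcal N(0,I_m)$ and any $c$,
$$
\mathbb P(\|g-c\|\le r\sqrt d)\le e^{d/2}\,\mathbb E\,e^{-\|g-c\|^2/(2r^2)}\le e^{d/2}r^m.
$$

Put $\Gamma=2\Lambda^{L+1}$. If $\Delta$ is diagonal with entries in $[0,1]$, then $(W\Delta)^{L+1}=0$, so
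$$
\|(I-W\Delta)^{-1}\|_{\rm op}\le1+\Lambda+\dots+\Lambda^L\le\Gamma/\Lambda.\tag{9}
$$
Increments of a coordinatewise nondecreasing $1$-Lipschitz activation are given by such a matrix $\Delta$. Hence, for any such activation, adding a vector $w$ to the right side of (3) moves $\zeta$ by at most $(\Gamma/\Lambda)\|w\|$. In particular, $\zeta$ is $\Gamma$-Lipschitz in $y$.

### C.1 Small Loss Forces Proximity to a Flat

**Lemma C.1.** *Fix a network in the class, $\sigma>0$ and $\varepsilon\in(0,1/2)$. There is a family $\mathcal A$ of at most $(3eh)^{Ld}$ flats such that every $x$ with $\ell_\sigma(f,x)\le d$ has an $A\in\mathcal A$ with*
$$
\dim A\le\ell_\sigma(f,x)+\varepsilon d,\qquad\operatorname{dist}(x,A)\le B\sigma\sqrt d.
$$
*Here $B=C_1\Gamma^5h/\varepsilon^2$ for an absolute constant $C_1$.*

*Proof.* Set $\gamma=\varepsilon/4$, $R=4\Gamma^3\sqrt h/\gamma$ and $\eta=\gamma/(2\Gamma)$.

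*Patterns.* At an input $y$, call a hidden neuron *on* if its preactivation exceeds $R\sigma$, *off* if it is below $-R\sigma$, and *undecided* otherwise. These labels form the pattern of $y$.

To count patterns, also record whether each preactivation is positive. Given the records of the earlier layers, the record of the next layer is determined by which of at most $3hd$ affine functions of $y$ are positive. This set system has VC dimension at most $d$, so Sauer's lemma leaves at most $(3eh)^d$ possibilities. There are thus at most $(3eh)^{Ld}$ patterns.

*The flat of a pattern.* For a pattern $p$, let $\phi_p$ be the identity on the on neurons, zero on the off neurons, and ReLU on the undecided neurons. Let $\zeta^p$ and $f^p$ be the resulting network. Let $\zeta^0$ and $f^0$ be the network obtained by also setting the undecided activations to zero. The latter is affine in $y$. Define the affine map
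$$
\Psi(y)=\big(\zeta^0_{\rm und}(y),\ f^0(y)-y\big),
$$
where the subscript selects the undecided neurons.

Let $\Pi$ be the coordinate projection onto the on neurons, and let $a(y)$ be the vector of undecided activations in $\zeta^p(y)$, extended by zero. Subtracting the two network equations gives
$$
(I-W\Pi)(\zeta^p-\zeta^0)=Wa.\tag{10}
$$
Write $\delta$ for the increment between two inputs. Then $\delta a=\Delta\,\delta\zeta^p$, where $\Delta$ is diagonal, has entries in $[0,1]$, and is supported on the undecided neurons. From (10),
$$
\delta\zeta^p-\delta\zeta^0=\big(I-W(\Pi+\Delta)\big)^{-1}W\Delta\,\delta\zeta^0.
$$
By (9), the function $g(y)=f^p(y)-y$ therefore satisfies, for all $y_1,y_2$,
$$
\|g(y_1)-g(y_2)\|\le2\Gamma\,\|\Psi(y_1)-\Psi(y_2)\|.\tag{11}
$$
If $y'$ has pattern $p$, then $\zeta^p(y')=\zeta(y')$, and the undecided preactivations have norm at most $R\sigma\sqrt{hd}$. By (9) and (10),
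$$
\|\Psi(y')\|\le2\Gamma R\sigma\sqrt{hd}+\|f(y')-y'\|.\tag{12}
$$

Take the singular value decomposition of the linear part of $\Psi$. Let $V$ be the span of the right singular vectors with singular values at most $\eta$. Let $A_p$ be the set of $y$ for which $\Psi(y)$ is orthogonal to the left singular vectors with singular values above $\eta$. Then $A_p$ is a translate of $V$, and
$$
\operatorname{dist}(y,A_p)\le\|\Psi(y)\|/\eta.\tag{13}
$$
Let $\mathcal A$ be the family of the flats $A_p$.

*Choosing a pattern for $x$.* Let $y=x+\sigma Z$ and $y'=x+\sigma Z'$ be independent, and let $p$ be the pattern of $y'$. For a hidden neuron $j$, put $\xi_j=\zeta_j(y)-\zeta_j(y')$. Then
$$
\big|\phi(\zeta(y))_j-\phi_p(\zeta(y))_j\big|\le(|\xi_j|-R\sigma)_+\le\frac{\xi_j^2}{4R\sigma}.
$$
The variable $\xi_j$ is a centered $\sqrt2\,\Gamma\sigma$-Lipschitz function of $(Z,Z')$. Gaussian concentration gives $\mathbb E\xi_j^4\le64\Gamma^4\sigma^4$. Treating these activation errors as a perturbation of the network with activation $\phi_p$, we get
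$$
\mathbb E\|f(y)-f^p(y)\|^2\le\Gamma^2\cdot hd\cdot\frac{4\Gamma^4\sigma^2}{R^2}=\frac{\gamma^2\sigma^2d}{4}.
$$
We also have $\mathbb E\|y'-x\|^2=\sigma^2d$, and $\ell_\sigma(f,x)\le d$ gives $\mathbb E\|f(y')-y'\|^2\le4\sigma^2d$. By three applications of Markov's inequality, we can fix $y'$ so that
$$
\mathbb E_Z\|f(y)-f^p(y)\|^2\le\gamma^2\sigma^2d,\qquad\|y'-x\|\le2\sigma\sqrt d,\qquad\|f(y')-y'\|\le4\sigma\sqrt d.
$$
With (12) and (13), this proves the distance bound for $A_p$.

*Dimension of the flat.* Split $Z=Z_V+Z_\perp$ along $V$ and its complement. Then
$$
f^p(y)-x=\sigma Z_V+\big[\sigma Z_\perp+g(x+\sigma Z_\perp)\big]+\big[g(y)-g(x+\sigma Z_\perp)\big].
$$
The first term is centered and independent of the second, so they are orthogonal in $L^2$. By (11), the third has norm at most $2\Gamma\eta\sigma\|Z_V\|=\gamma\sigma\|Z_V\|$. The triangle inequality in $L^2$ gives
$$
\sqrt{\ell_\sigma(f,x)}\ge\sqrt{\dim V}-2\gamma\sqrt d.
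$$
Hence $\dim V\le\ell_\sigma(f,x)+4\gamma d$. ∎

### C.2 Proof of Theorem 4

*One network.* Put $r=B\sigma$, which is less than $1$ if $C$ is large enough. Let $u_f(x)=(k-\ell_\sigma(f,x)-\varepsilon d)_+$. By Lemma C.1,
$$
r^{-u_f(x)}\le1+\sum_{A\in\mathcal A,\ \dim A<k}r^{-(k-\dim A)}\,\mathbf 1\{\operatorname{dist}(x,A)\le r\sqrt d\}.
$$
By (4), $\mathbb E\,r^{-u_f(x)}\le B_1^d$ with $B_1=2\kappa(3eh)^L$. Independence and Markov's inequality show that, with probability at least $1-e^{-t}$,
$$
\sum_iu_f(x^i)\le\frac{Nd\log B_1+t}{\log(1/r)}.\tag{14}
$$

*A net of networks.* Measure differences of parameters in the norm $\max(\|U\|_{\rm op},\|W\|_{\rm op},\|b\|/\sqrt d)$. When $y=0$ and $b=b^0$, all activations vanish. So (9) gives $\|\phi(\zeta(y))\|\le\Gamma(\|y\|+\sqrt d)$ throughout the class. Applying (9) again, two networks at distance at most $\delta$ satisfy
$$
\|f(y)-\tilde f(y)\|\le\Gamma^2\delta(\|y\|+\sqrt d).
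$$
Their values of $\sqrt{\ell_\sigma(\cdot,x)}$ thus differ by at most $\Gamma^2\delta(\|x\|+2\sqrt d)/\sigma$.

By (4), $\sum_i\|x^i\|^2\le2\kappa^2Nd$ with probability at least $1-e^{-Nd}$. The map $s\mapsto(k-s^2)_+$ is $2\sqrt d$-Lipschitz. On this event, the values of $\sum_i(k-\ell_\sigma(\cdot,x^i))_+$ for the two networks differ by at most $8\kappa\Gamma^2\delta Nd/\sigma$.

Choose $\delta=\varepsilon\sigma/(8\kappa\Gamma^2)$. The class has diameter at most $2\Lambda$ in a $P$-dimensional affine space. It therefore contains a $\delta$-net of size at most $(1+4\Lambda/\delta)^P\le(B_2/\sigma)^P$, where $B_2=40\kappa\Lambda\Gamma^2/\varepsilon$.

*Union bound.* Apply (14) on the net with $t=P\log(B_2/\sigma)+Nd$. With probability at least $1-2e^{-Nd}$, every network in the class satisfies
$$
\sum_i\big(k-\ell_\sigma(f,x^i)\big)_+\le2\varepsilon Nd+\frac{P\log(B_2/\sigma)+Nd\log(eB_1)}{\log(1/\sigma)-\log B}.
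$$
Each of $B$, $eB_1$ and $B_2$ is at most $(\kappa h\Lambda/\varepsilon)^{C_2L}$ for an absolute $C_2$. For large $C$, their logarithms are at most $\frac\varepsilon3\log(1/\sigma)$. The right side is then at most $(1+\varepsilon)P+3\varepsilon Nd$. Replacing $\varepsilon$ by $\varepsilon/3$ and enlarging $C$ finishes the proof. ∎

## D Constructions

*Proof of Proposition 2.* Fix $\delta\in(0,1)$. Consider the $\omega$ for which every coordinate of every $\omega x^i$ lies within $\delta^2$ of $2\pi\mathbb Z$. By almost periodicity of linear flows on a torus, this set meets every sufficiently long interval. For small $\sigma$, it thus contains some $\omega\in[\delta/\sigma,2\delta/\sigma]$.

In any coordinate, $\omega(x+\sigma Z)\equiv b+\omega\sigma Z$ modulo $2\pi$, with $|b|\le\delta^2$. Since $|t-\sin t|\le|t|^3/6$,
$$
\frac{|f_\omega(x+\sigma Z)-x|}{\sigma}\le\frac{|b|+|b+\omega\sigma Z|^3/6}{\omega\sigma}\le\delta+\frac{\delta^2}6(1+2|Z|)^3.
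$$
The loss is $O(d\delta^2)$ at every sample, and $\delta$ was arbitrary. ∎

*Proof of Proposition 5.* Let $n=\lfloor\varepsilon d\rfloor$, and let $\tilde y$ denote the first $n$ coordinates of $y$. For a constant $\lambda$ to be chosen, define
$$
a_j=\phi\Big(\sqrt d\,\frac{\langle\tilde x^j,\tilde y\rangle}{\|\tilde x^j\|^2}-\frac{\sqrt d}2\Big)\quad(j\le M),\qquad u=\frac2{\sqrt d}\sum_{j\le M}a_jx^j,\qquad G=|u|+\frac{\lambda\|u\|_1}d\mathbf 1,
$$
$$
f(y)=u+\phi(y-G)-\phi(-y-G).
$$
The hidden layers are $a$, then $\phi(\pm u)$, then $\phi(\pm y-G)$. They contain $M+4d$ neurons. The trained weights are the $Mn$ entries of the first layer and the $Md$ tied entries of the second. The biases are frozen and nonpositive.

By standard Gaussian estimates, the following hold with probability tending to one:

- the data matrix has operator norm $O_\alpha(\sqrt d)$;
- $\|\tilde x^j\|^2\ge n/2$, $\|x^j\|^2\le2d$ and $\|x^j\|_1\ge d/2$ for all $j$;
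- $|\langle\tilde x^j,\tilde x^i\rangle|\le\|\tilde x^j\|^2/4$ for $i\ne j$.

The weight norms are then bounded in terms of $(\alpha,\varepsilon,\lambda)$, and $f(x^i)=x^i$ for every $i$.

Let $y=x^i+\sigma Z$ and $\xi_j=\langle\tilde x^j,\tilde Z\rangle/\|\tilde x^j\|^2$. The event $\max_j|\xi_j|>1/4$ has probability exponentially small in $d$. Since $\|f(y)-x^i\|\le\Gamma\sigma\|Z\|$, it contributes $o(1)$ to the loss, uniformly in $\sigma$. Outside this event, $a_j=0$ for all $j\ne i$.

If $i>M$, then $f(y)=y$, so the loss is at most $d+o(1)$. If $i\le M$, then $u=(1+2\sigma\xi_i)x^i$ and $\|u\|_1\ge d/4$. In each coordinate $l$,
$$
|f(y)_l-x^i_l|\le2|u_l-x^i_l|+\sigma(|Z_l|-\lambda/4)_+.
$$
Since $\mathbb E\xi_i^2\le2/n$, the loss is at most $O(1/\varepsilon)+2d\,\mathbb E(|Z_1|-\lambda/4)_+^2$. This is at most $\varepsilon d/2$ for a suitable $\lambda=\lambda(\varepsilon)$ and large $d$. Averaging over $i$ gives the claim. ∎

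*Proof of Theorem 6.* (a) Fix affine coordinates on each flat $A_c$. The discrete parameter records the component of each sample and the numbers $j_i$. The real parameters store the first $j_i$ coordinates of $x^i$ within its flat. They specify a flat $E_i\ni x^i$ of dimension $k-j_i$.

Given $y$, consider those flats in the list $A_1,\dots,A_K,E_1,\dots,E_N$ that lie within $\sqrt\sigma$ of $y$. Project $y$ onto the first one of least dimension, and return $y$ if there is none. This architecture is semialgebraic, hence tame.

Fix a point $x$ on one of the listed flats. For small $\sigma$ and $\|Z\|\le\sigma^{-1/2}$, the flats within $\sqrt\sigma$ of $x+\sigma Z$ are exactly those containing $x$. The denoiser never moves its input by more than $\sqrt\sigma$, so the event $\|Z\|>\sigma^{-1/2}$ contributes $o(1)$ to the loss. The loss therefore converges to the least dimension of a listed flat through $x$.

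Flats of dimension below $k$ are $\pi$-null. By independence, this least dimension is almost surely $k-j_i$ at $x^i$, and it is $k$ at $\pi$-almost every point.

(b) For attainment, use the same construction and add the $P_0$ coefficients to the trained parameters.

For the lower bound, let $w\in\mathbb R^{P_0+Nk}$ list these coefficients and the first $k$ coordinates of each sample. The vector $w$ has a density, so its law has intrinsic dimension $P_0+Nk$ almost everywhere. Affine interpolation through $k+1$ samples of each component recovers $w$ as a rational function of $S$, which is Lipschitz near almost every dataset. Hence $\dim_\mu(S)\ge P_0+Nk$ almost surely. By (1),
$$
\mathcal L_{N,\sigma}\ge k-\frac{P-P_0}N-\varepsilon
$$
for all $\theta$, with probability tending to one. The loss is also nonnegative, and $\varepsilon$ is arbitrary. ∎

## E Proof of Theorem 7

**The averaged budget.** By (2), at level $s_t$ we have $\sum_i(k-\ell_i)_+\le P+N\varepsilon$ for all $\theta$, outside an event whose probability tends to zero as $t\to\infty$. The sum never exceeds $Nk$. Put $g_i=k-\bar\ell_i$. Averaging over $t$ and using convexity gives, uniformly in $\theta$,
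$$
\sum_i(g_i)_+\le P+o_{\mathbb P}(1).
$$
Bounding $(g_i)_+\ge k-\bar\ell_i$ for $i\le M$, we obtain
$$
\sum_{i>M}(g_i)_+-\sum_{i\le M}\bar\ell_i\le P-Mk+o_{\mathbb P}(1).
$$
Multiply this by $\tau$ and add the identity
$$
\sum_{i\le M}n_i\bar\ell_i-\sum_{i>M}n_ig_i=\mathcal J_T-\mathcal J_\star.
$$
The left side becomes
$$
\sum_{i\le M}(n_i-\tau)\bar\ell_i+\sum_{i>M}\big[(\tau-n_i)(g_i)_++n_i(-g_i)_+\big],
$$
which proves (6). If $P=Mk$ and $n_{M+1}<\tau<n_M$, every coefficient on the left of (6) is positive. The lower bound on $\mathcal J_T$ and the limits of the $\bar\ell_i$ follow.

**The sampler.** Compare (5) with the chain that starts from $\mathcal N(x^i,I)$ and uses the constant denoiser $x^i$. By induction, this reference chain has marginals $\mathcal N(x^i,s_t^2I)$. By the chain rule, its relative entropy with respect to (5) is
$$
\mathrm{KL}=\tfrac12\|x^i\|^2+\tfrac12T\bar\ell_i.
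$$
Under the reference chain, the event $\|Y_T-x^i\|\le\sqrt{2d}\,s_T$ has probability at least $1/2$. Let $q$ be its probability under (5). The data processing inequality gives $\mathrm{KL}\ge\frac12\log(1/q)-\log2$. Since $e^{-T}\ge s_T^3$,
$$
q\ge\tfrac14e^{-\|x^i\|^2}\,s_T^{\,3\bar\ell_i}.
$$
For $i\le M$ we have $\bar\ell_i\to0$ in probability, so $q\ge s_T^{\,o_{\mathbb P}(1)}$. ∎
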